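\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Tan}{\mathrm T}
\newcommand{\Ret}{\mathcal R}
\newcommand{\invRet}{\mathcal L}
\newcommand{\calK}{\mathcal K}
\newcommand{\calS}{\mathcal S}
\DeclareMathOperator{\Drm}{D}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\id}{id}

\title[A short convergence proof for Riemannian multilevel optimization]
{A Short Proof of Global Convergence for Riemannian Multilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Riemannian optimization, multilevel optimization, Wolfe conditions, global convergence}
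\subjclass[2020]{65K10, 90C30}

\begin{document}

\begin{abstract}
Riemannian multilevel methods interleave gradient steps on a manifold with corrections
computed on coarser manifolds. Elshiaty, Petra, P\"uschel, Stykel and Vanmaele proved that
the gradient norms in their method tend to zero along the whole sequence of iterates. Their
proof applies a Riemannian Zoutendijk theorem and then treats the coarse corrections by a
separate compactness argument. We show that it is enough to pass to the limit in the two
Wolfe conditions along one subsequence. The resulting proof takes a few lines and uses only
continuity and compactness. It also gives a stronger theorem: the Lipschitz assumption can be
dropped, and the coarse corrections need only not increase the objective.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

This note concerns the iterative solution of
\begin{equation}\label{eq:min}
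  \min_{x\in\M_h} f_h(x),
\end{equation}
where $\M_h$ is a finite-dimensional Riemannian manifold and $f_h$ is continuously
differentiable. Typically, $f_h$ is an energy discretized at a fine resolution $h$, and $\M_h$
encodes a constraint such as normalization or orthogonality. Multilevel methods save work by
computing some of their search directions from coarser versions of~\eqref{eq:min}.

Elshiaty, Petra, P\"uschel, Stykel and Vanmaele~\cite{EPPSV26} proposed such a method for
general manifolds. Their main theorem \cite[Thm.~5.1]{EPPSV26} states that its iterates satisfy
$\|\grad f_h(x_k)\|_{x_k}\to0$. The point that needs care is that this holds along the
\emph{whole} sequence. A coarse direction may be almost orthogonal to the gradient, so a small
decrease during a coarse correction does not show that the gradient was small there. Our aim
is a simpler proof of this theorem.

\subsection{Related work}
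\label{ssec:related}

The coarse model behind the method is due to Nash~\cite{Nash00}, who also observed that a
multilevel scheme can inherit convergence from its fine-level steps. Euclidean line-search
versions are analyzed in \cite{VEP25,WenG10}, and Riemannian versions were introduced in
\cite{MuePZ23,SutV21}. Porcelli, Riccietti and Sutti~\cite{PRS26} have since obtained
convergence and complexity results, under Lipschitz assumptions, for a different Riemannian
multilevel method based on adaptive regularization.

The closest work is the original proof in \cite[Sect.~5.3]{EPPSV26}, which is the only earlier
proof of the theorem known to us. It first uses the Riemannian Zoutendijk theorem of Ring and
Wirth \cite[Thm.~2]{RiWi12} to show that the gradients vanish along the gradient steps. It then
transfers this conclusion to the remaining iterates by compactness. We retain the key
observation of that second part: a coarse correction starts where a gradient step ends, and
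both ends of a vanishing step have the same limit.

The other ideas we use are classical. Passing to the limit in the conditions that define a
step is the principle of Zangwill's theory of closed algorithmic maps~\cite{Zan69}. Allowing
arbitrary nonincreasing steps between those of a convergent method is the idea of
\emph{spacer steps}; see \cite[Sect.~1.2]{Ber99} and \cite[Ch.~7]{LueY08}. Related results on
manifolds, for Armijo steps and without Lipschitz constants, are given in
\cite{AbsG09} and \cite[Thm.~4.3.1]{AbsMS08}. These results concern the points at which the
controlled steps begin, whereas here their end points are needed too. Finally, combining the
curvature condition with uniform continuity of the gradient, in place of Lipschitz continuity,
goes back to Wolfe~\cite{Wol69}.

\subsection{Contribution and organization}
\label{ssec:contribution}

We observe that the compactness argument can prove the entire theorem, provided that the step
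sizes are included when a convergent subsequence is extracted. This has two consequences.
\begin{enumerate}
  \item \textit{A one-stage proof.} In the limit, the first Wolfe condition says that the step
  is zero, and the second says that a zero step is accepted only at a critical point. This
  settles both ends of a gradient step at once. No Zoutendijk theorem, lower bound on the step
  sizes, or infinite series is needed; see Theorem~\ref{thm:conv}.
  \item \textit{Weaker assumptions.} The proof uses neither the Lipschitz assumption of
  \cite{EPPSV26} nor the Wolfe conditions for the coarse corrections; see
  Section~\ref{ssec:discussion}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:multilevel} recalls the method,
proves the theorem, and compares the two proofs. Section~\ref{sec:conclusion} contains closing
remarks.

\section{Preliminaries}
\label{sec:prelim}

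Let $\M$ be a finite-dimensional Riemannian manifold with tangent bundle $\Tan\M$, metric
$\langle\cdot,\cdot\rangle_x$ and norm $\|\cdot\|_x$. Convergence of tangent vectors always
means convergence in $\Tan\M$, that is, convergence of base points and components in a chart.
Inner products and norms are continuous in this sense, and so is the vector field $\grad f$
of any $f\in C^1(\M)$.

As in \cite[Def.~4.1.1]{AbsMS08}, a \emph{retraction} is a smooth map $\Ret\colon\Tan\M\to\M$
whose restrictions $\Ret_x$ to the tangent spaces satisfy $\Ret_x(0)=x$ and
$\Drm\Ret_x(0)=\id_{\Tan_x\M}$. The local inverse of $\Ret_x$ is the \emph{lifting map}
$\invRet_x$. Suppose that $x_k\to x$ and that $v_k,d_k\in\Tan_{x_k}\M$ satisfy $v_k\to0$ and
$d_k\to d\in\Tan_x\M$. Continuity of $\Ret$ and of its first derivatives then gives
\begin{equation}\label{eq:cont}
  \Ret_{x_k}(v_k)\to x
  \qquad\text{and}\qquad
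  \Drm\Ret_{x_k}(v_k)[d_k]\to d .
\end{equation}

\section{Multilevel Riemannian optimization}
\label{sec:multilevel}

We first describe the algorithms of \cite{EPPSV26} and record the two of their rules that
matter for convergence. We then prove the theorem for every sequence that obeys these rules.

\subsection{Two-level approach}
\label{ssec:two-level}

Given a retraction $\Ret^h$ on $\M_h$, the two-level method \cite[Alg.~1]{EPPSV26} computes
\begin{equation}\label{eq:update}
  x_{k+1}=\Ret^h_{x_k}(\alpha_kd_k),\qquad
  d_k\in\Tan_{x_k}\M_h,\quad \alpha_k>0,\quad k\in\N=\{0,1,\dots\}.
\end{equation}
If it stops at a critical point, there is nothing to prove, so we take the sequence to be
infinite. We write
\[
  g_k=\grad f_h(x_k),\qquad \calK_G=\{k\in\N : d_k=-g_k\},
\]
and call the steps with $k\in\calK_G$ \emph{gradient steps}.

All other steps are \emph{coarse corrections}. For such a step, $x_k$ is mapped to a point
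$y_k$ of a coarse manifold $\M_H$, which carries an objective $f_H$ and a lifting map
$\invRet^H$. Tangent vectors are moved between the levels by a restriction $R_{x_k}^{y_k}$ and
a prolongation $P_{y_k}^{x_k}$. One finds a point $\tilde z_k$ at which the coarse model
\[
  q_k(z)=f_H(z)-\big\langle \grad f_H(y_k)-R_{x_k}^{y_k}g_k,\;
  \invRet^H_{y_k}(z)\big\rangle_{y_k}
\]
is smaller than at $y_k$, and sets $d_k=P_{y_k}^{x_k}\invRet^H_{y_k}(\tilde z_k)$.

The method attempts a coarse correction only when the restricted gradient is large enough,
and never directly after another coarse correction. Hence
\begin{equation}\label{eq:alternate}
  k\in\calK_G\quad\text{or}\quad k-1\in\calK_G\qquad\text{for every } k\ge1 .
\end{equation}
Its line search accepts only steps that lower the objective. In particular,
\begin{equation}\label{eq:monotone}
  f_h(x_{k+1})\le f_h(x_k)\qquad\text{for every } k\in\N .
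\end{equation}

\subsection{Multilevel approach}
\label{ssec:multi}

With more than two levels \cite[Alg.~2]{EPPSV26}, the point $\tilde z_k$ is obtained by
applying the method recursively to $q_k$. Nothing else changes on the finest level, so the
iterates there again satisfy \eqref{eq:update}--\eqref{eq:monotone}.

\subsection{Convergence analysis}
\label{ssec:convergence}

The hypotheses of \cite[Thm.~5.1]{EPPSV26} are the following, with their original labels.
\begin{itemize}[itemsep=0.2em,leftmargin=3em]
  \item[\textbf{A1:}] Every sublevel set $\calS_{x_0}=\{x\in\M_h : f_h(x)\le f_h(x_0)\}$ is
  compact.
  \item[\textbf{A2:}] The objective $f_h$ is of class $C^1$ and bounded below.
  \item[\textbf{A3:}] The pullbacks $f_h\circ\Ret^h_x\colon\Tan_x\M_h\to\R$,
  $x\in\calS_{x_0}$, have Lipschitz continuous gradients with a common constant $L$.
  \item[\textbf{A4:}] For fixed $0<c_1<c_2<1$, every step obeys the Wolfe conditions
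  \begin{subequations}\label{eq:Wolfe}
  \begin{align}
    f_h(x_{k+1})-f_h(x_k)
      &\le c_1\alpha_k\langle g_k,d_k\rangle_{x_k}, \label{eq:Wolfe1}\\
    \big\langle g_{k+1},\Drm\Ret^h_{x_k}(\alpha_kd_k)[d_k]\big\rangle_{x_{k+1}}
      &\ge c_2\langle g_k,d_k\rangle_{x_k}. \label{eq:Wolfe2}
  \end{align}
  \end{subequations}
  \item[\textbf{A5:}] The step sizes $\alpha_k$, $k\in\calK_G$, are bounded by a constant
  $\alpha_{\max}$.
\end{itemize}
Only some of them are needed.

\begin{thm}[Global convergence]\label{thm:conv}
Let $f_h\in C^1(\M_h)$, let $(x_k)_{k\in\N}$ satisfy \eqref{eq:update}--\eqref{eq:monotone},
and let $\calS_{x_0}$ be compact. Suppose that \eqref{eq:Wolfe} and
$\alpha_k\le\alpha_{\max}$ hold for all $k\in\calK_G$. Then
\begin{equation}\label{eq:conv}
  \lim_{k\to\infty}\|\grad f_h(x_k)\|_{x_k}=0 .
\end{equation}
In particular, \eqref{eq:conv} holds for the two-level and multilevel methods under
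\textup{\textbf{A1}--\textbf{A5}}.
\end{thm}

\begin{proof}
By \eqref{eq:monotone}, the iterates stay in the compact set $\calS_{x_0}$, and the values
$f_h(x_k)$ are monotone and bounded. Hence $f_h(x_{k+1})-f_h(x_k)\to0$. By
\eqref{eq:alternate}, the set $\calK_G$ is infinite, and it suffices to show that
\[
  \gamma_k=\|g_k\|_{x_k}+\|g_{k+1}\|_{x_{k+1}}
\]
has upper limit zero along $\calK_G$.

Choose a subsequence of $\calK_G$ along which $\gamma_k$ tends to this upper limit and
$(x_k,\alpha_k)$ converges to a point $(x,\alpha)$ of the compact set
$\calS_{x_0}\times[0,\alpha_{\max}]$. All limits below are taken along this subsequence. With
$g=\grad f_h(x)$, we have $d_k=-g_k\to-g$, so \eqref{eq:Wolfe1} becomes in the limit
\begin{equation}\label{eq:limit1}
  0\le-c_1\,\alpha\,\|g\|_x^2 .
\end{equation}
Thus $\alpha g=0$, that is, $\alpha_kd_k\to0$. By \eqref{eq:cont}, it follows that
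$x_{k+1}\to x$, hence $g_{k+1}\to g$, and that
$\Drm\Ret^h_{x_k}(\alpha_kd_k)[d_k]\to-g$. Therefore \eqref{eq:Wolfe2} becomes in the limit
\begin{equation}\label{eq:limit2}
  -\|g\|_x^2\ge-c_2\,\|g\|_x^2 .
\end{equation}
Since $c_2<1$, we get $g=0$, and so $\gamma_k\to2\|g\|_x=0$.
\end{proof}

\begin{rem}[Regularity of the retraction]\label{rem:retraction}
We have used the standard definition of a retraction. In \cite{EPPSV26}, smoothness is stated
for each map $\Ret^h_x$ separately, and the proof uses continuity of $\Ret^h$ on $\Tan\M_h$.
Our argument also proves \cite[Thm.~5.1]{EPPSV26} if only these two properties are granted.
Indeed, the second limit in \eqref{eq:cont} served only to show that the left-hand side of
\eqref{eq:Wolfe2} tends to $-\|g\|_x^2$. By the chain rule, that side equals
$\langle\nabla(f_h\circ\Ret^h_{x_k})(\alpha_kd_k),d_k\rangle_{x_k}$, while
$\nabla(f_h\circ\Ret^h_{x_k})(0)=g_k$. Under \textbf{A3}, it therefore differs from
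$-\|g_k\|_{x_k}^2$ by at most $L\alpha_k\|g_k\|_{x_k}^2$, which tends to $L\alpha\|g\|_x^2=0$.
\end{rem}

\subsection{Discussion}
\label{ssec:discussion}

We now set the argument beside the original one.

\textit{Structure of the proofs.} The proof in \cite{EPPSV26} has three stages. The first
invokes the Zoutendijk theorem to obtain
\[
  \sum_{k=0}^\infty\frac{\langle g_k,d_k\rangle_{x_k}^2}{\|d_k\|_{x_k}^2}<\infty .
\]
That theorem is itself proved by deriving a lower bound on $\alpha_k$ from \textbf{A3} and
\eqref{eq:Wolfe2}, inserting it into \eqref{eq:Wolfe1}, and summing. The second stage splits
the series to get $\|g_k\|_{x_k}\to0$ along $\calK_G$. The third treats the coarse corrections
by contradiction, using a convergent subsequence of their predecessors. Our proof keeps only
the extraction of a subsequence and the continuity argument from the third stage. The limits
\eqref{eq:limit1} and \eqref{eq:limit2} replace the first two stages, including the cited
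theorem.

\textit{Smoothness.} Theorem~\ref{thm:conv} is strictly more general than
\cite[Thm.~5.1]{EPPSV26}. For example, take $f_h(x)=\|x\|^{3/2}$ on $\R^n$ with
$\Ret^h_x(v)=x+v$. This function is $C^1$ and has compact sublevel sets, but \textbf{A3} fails
at the origin. A gradient step from $x_k\ne0$ multiplies $x_k$ by
$1-\frac32\alpha_k\|x_k\|^{-1/2}$, so \eqref{eq:monotone} forces
\[
  \alpha_k\le\tfrac43\|x_k\|^{1/2}\le\tfrac43\|x_0\|^{1/2},\qquad k\in\calK_G .
\]
Thus \textbf{A5} is automatic, and Theorem~\ref{thm:conv} gives $x_k\to0$ whenever the gradient
steps satisfy \eqref{eq:Wolfe}. Their step sizes then tend to zero, so the lower bound on which
the Zoutendijk argument rests is false here. Our proof is unaffected, because it allows
$\alpha=0$.

\textit{Coarse corrections.} These steps enter only through \eqref{eq:alternate} and
\eqref{eq:monotone}. Any coarse objective, transfer operators and coarse solver are therefore
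admissible, as long as a correction that would increase $f_h$ is replaced by a gradient step.

\section{Conclusion}
\label{sec:conclusion}

The global convergence theorem of \cite{EPPSV26} follows by taking limits in the two Wolfe
conditions along a single subsequence of gradient steps. The argument covers any number of
levels and needs only a continuously differentiable objective. Like the original theorem, the
result is qualitative: it gives no rate and does not measure the speed-up due to the coarse
levels.

\end{document}
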